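# The Minimal Order of Smooth Observers Using Single Body-Frame Bearing Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benahmed and Berkane estimate the position, velocity and attitude of a rigid body from an inertial measurement unit, one vector measurement and one persistently exciting bearing. Counting the Riccati matrix, their smallest observer has 54 states. We determine how many states are needed. We consider smooth time-invariant observers with exact measurements. The observer state must stay bounded and the error must decay exponentially, from every initial condition, on every bounded persistently exciting motion that stays away from the landmark. The excitation level and the motion bounds are unknown, and the convergence constants may depend on the motion and the initial condition. The least possible order is six. Without the vector measurement, the least order for estimating body-frame position, velocity and gravity is seven. The proof also shows that no smooth memoryless gain can replace the Riccati gain.

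## I. Introduction

An inertial measurement unit (IMU) cannot correct errors in the initial position, velocity and attitude, so it is combined with aiding sensors. Benahmed and Berkane [1] showed that the bearing of one known landmark and one body-frame vector, such as a magnetometer reading, are enough. Their Riccati observer is globally exponentially stable under a persistency of excitation (PE) condition on the bearing, and it does not need the constants in that condition. Most of its memory goes to the gain. The full observer has $12+78=90$ states, and the reduced-order version has $9+45=54$.

Related designs also carry auxiliary dynamics. Riccati equations are used in [2], [3], and other dynamic extensions in [4], [5]. The recent observers [6], [7] remove the landmarks from the state, but use time derivatives of the bearings. For a chain of integrators with a scalar PE signal, a constant stabilizing gain can be chosen when the excitation constants are known [8]. For the problem of [1], we know of no lower bound beyond the count of unmeasured coordinates suggested by linear theory [9]. That count is five: the range, three velocity components and one attitude angle.

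In this paper, we prove that the least order is **six**, and that it is **seven** for the reduced problem of [1], which has six unmeasured coordinates. The result concerns smooth observers with bounded state and exact measurements. They must converge exponentially, from every initial condition, on all bounded PE motions away from the landmark. The lower bound assumes no linearity, symmetry or Lyapunov stability, and it uses only motions with constant attitude. The matching observer is an existence result: its gains are very small, and it lacks the uniform stability of [1].

The construction uses several earlier ideas. Avoiding the bearing rate by a change of range coordinate appears in [10] and, with an exponential factor, in [11]. Searching through a list of gains comes from universal adaptive control [12], [13]. Our test for excitation is a cumulative sum [14].

Section II collects notation and two standard facts. Section III defines the problem, and Section IV proves both bounds. Section V gives an example, and Section VI concludes.

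## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm and $[x]_\times y=x\times y$. For a unit vector $x$, let $\Pi_x=I_3-xx^\top$. Smooth means $C^\infty$. We use Sard's theorem and the following facts.

**(F1)** Let $\Phi:\mathbb R^n\to\mathbb R^n$ be a smooth local diffeomorphism fixing $\xi_0$. If $D\Phi(\xi_0)$ has spectral radius at least one, then the points whose orbits converge exponentially to $\xi_0$ form a null set. This follows from the strong stable manifold theorem [15, Ch. 5], which places them in countably many submanifolds of dimension less than $n$.

**(F2)** An irreducible semigroup of invertible complex matrices with bounded spectral radii is bounded. Indeed, by Burnside's theorem [16, Ch. 1], it contains a basis $M_1,M_2,\dots$ of the full matrix algebra, and the coordinates $\operatorname{tr}(MM_i)$ are bounded on it.

## III. Problem Formulation

Place the landmark at the origin. The inertial position $p$, velocity $v$ and attitude $R\in SO(3)$ satisfy

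$$\dot p=v,\qquad \dot v=g+Ra^{\mathcal B},\qquad \dot R=R[\omega]_\times. \tag{1}$$

Put $r=|p|$, $\eta=p/r$ and $a=Ra^{\mathcal B}$. A superscript $\mathcal B$ denotes multiplication by $R^\top$. Gravity $g$ and the unit reference vector $m$ are known, constant and noncollinear. We study both problems of [1].

| Problem | Measured signal $y$ | Quantity $x$ to estimate | Unmeasured dimension $d$ |
|---|---|---|---|
| Full | $(\omega,a^{\mathcal B},\eta^{\mathcal B},m^{\mathcal B})$ | $(p,v,R)$ | 5 |
| Reduced | $(\omega,a^{\mathcal B},\eta^{\mathcal B})$ | $(p^{\mathcal B},v^{\mathcal B},g^{\mathcal B})$ | 6 |

The values of $x$ compatible with one value of $y$ form a manifold of dimension $d$.

**Assumption 1 (Admissible Motions).** The signals $\omega,\dot\omega,a$ are continuous and bounded, and $r,1/r,v$ are bounded. There are $\delta,\mu>0$ such that

$$\frac1\delta\int_t^{t+\delta}\Pi_{\eta(s)}\,ds\ge\mu I_3\qquad\text{for all }t\ge0. \tag{2}$$

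Condition (2) is the PE condition of [1]. The bounds on $r,1/r,v,a$ are additional. None of these constants is known to the observer.

**Definition 1 (Convergent Observer).** An observer of order $n$ is a system

$$\dot\xi=f(\xi,y),\qquad \hat x=h(\xi,y),\qquad \xi\in\mathbb R^n, \tag{3}$$

with $f,h$ smooth. As in [1], $\hat x$ takes values in the ambient Euclidean space. The observer is *convergent* if, for every admissible motion and every $\xi(0)$, the solution exists and is bounded on $[0,\infty)$, and

$$|\hat x(t)-x(t)|\le Ce^{-\lambda t}$$

for some $C,\lambda>0$. These constants may depend on the motion and on $\xi(0)$.

With constant tuning matrices, the observers of [1] are convergent in this sense. The matrix logarithm gives Euclidean coordinates for their Riccati state.

## IV. Main Results

**Theorem 1.** *The least order of a convergent observer is six for the full problem and seven for the reduced problem.*

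Sections IV-A and IV-B prove the lower bound. Sections IV-C and IV-D construct an observer of order $d+1$.

### A. An Obstruction to Memoryless Gains

Fix a constant attitude and an open ball $D\subset\mathbb R^3\setminus\{0\}$. A *curve* is a smooth map $p$ from a compact interval to $D$. It is *exciting* if its bearing is not constant. An *arc* is a curve with $a=0$ near both ends, and its endpoints are the initial and final values of $q=(p,v)$. A *loop* is an arc with equal endpoints.

We use three elementary observations.

- Any two points of $D\times\mathbb R^3$ are joined by an exciting arc. Locally, it can be chosen to depend smoothly on its final point.
- Arcs with matching endpoints concatenate smoothly. An infinite concatenation drawn from finitely many loops is admissible if exciting loops occur at bounded intervals.
- Cutting off $a$ near the ends approximates any curve by arcs with the same initial point. Solutions of a smooth differential equation driven by these arcs converge to the solution driven by the curve.

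**Lemma 1.** *Let $F$ and $T:D\times\mathbb R^3\to\mathbb R^n$ be smooth, with the partial derivative $T_v$ injective everywhere. Suppose that $\xi=T(p,v)$ solves $\dot\xi=F(\xi,\ddot p,\eta)$ along every curve. Let $M_c$ be the transition matrix of the linearization about this solution along a curve $c$. Then $M_c$ has spectral radius at least one for some exciting loop $c$.*

**Proof.** Write $\alpha=\ddot p$ and $G(q,\alpha)=F_\xi(T(q),\alpha,\eta)$. The hypothesis says that

$$T_pv+T_v\alpha=F(T,\alpha,p/|p|)\qquad\text{for all }p,v,\alpha.$$

Differentiate with respect to $v$, and with respect to $p$ in the radial direction. Neither variation changes $\eta$. With $\psi=T_pp$, we obtain along every curve

$$\dot T_v=GT_v-T_p,\qquad \dot\psi=G\psi+T_pv. \tag{4}$$

At rest, with $G_0=G((p,0),0)$, this gives $G_0\psi=0$ and $G_0T_vp=\psi$. Hence

$$e^{tG_0}T_vp=T_vp+t\psi. \tag{5}$$

Suppose that $M_c$ has spectral radius less than one for every exciting loop.

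*Step 1: invariant subspaces.* The matrices of the exciting loops at a fixed base point form a semigroup. Choose a maximal chain of invariant subspaces

$$0=E_0\subset E_1\subset\dots\subset E_k=\mathbb C^n.$$

By (F2), the semigroup is bounded on each quotient $E_i/E_{i-1}$.

Set $E_i(q)=M_cE_i$, where $c$ is an arc from the base point to $q$. This is independent of $c$, because $M_{c'}M_cE_i=E_i$ for a fixed exciting return arc $c'$. The spaces $E_i(q)$ depend smoothly on $q$. They are invariant along arcs and, by approximation, along all curves.

An exciting loop may include a rest of any length at any $p\in D$. Therefore $e^{tG_0}$, $t\ge0$, is bounded on each $E_i(p,0)/E_{i-1}(p,0)$.

Take the least $i$ such that $T_v(p,0)p\in E_i(p,0)$ for all $p\in D$. Injectivity gives $i\ge1$. Put $E=E_{i-1}$. By (5) and the choice of $i$,

$$\psi(p,0)\in E(p,0)\ \text{ for all }p,\qquad T_v(p_0,0)p_0\notin E(p_0,0)\ \text{ for some }p_0. \tag{6}$$

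*Step 2: extension to all velocities.* Let $N(q)$ be the orthogonal projector with kernel $E(q)$, and set $\Xi(q,\alpha)=\dot N+NG$. Invariance means that $\Xi$ vanishes on $E$, so $\Xi=\Xi N$. By (4),

$$\partial_p(N\psi)\,v+\partial_v(N\psi)\,\alpha=\Xi(q,\alpha)N\psi+NT_pv. \tag{7}$$

Subtracting the same identity at $\alpha=0$ gives

$$\partial_v(N\psi)\,\alpha=\big(\Xi(q,\alpha)-\Xi(q,0)\big)N\psi.$$

Thus $s\mapsto(N\psi)(p,s\alpha)$ solves a homogeneous linear differential equation. Its initial value is zero by (6). Hence $N\psi\equiv0$, and (7) yields

$$NT_pp=NT_pv=0\qquad\text{on }D\times\mathbb R^3. \tag{8}$$

*Step 3: a planar loop.* Let $\Sigma$ be a two-dimensional subspace containing $p_0$ and $g$. By (8), $T_pp_0\in E$ whenever $p\in D\cap\Sigma$ and $v\in\Sigma$ are independent. By continuity, this also holds when they are dependent.

Since $g\in\Sigma$, there is an exciting loop $c$ at $(p_0,0)$ contained in $\Sigma$. Variation of constants in the first equation of (4) gives

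$$M_cT_vp_0-T_vp_0\in E(p_0,0).$$

By (6), $M_c$ has eigenvalue one on $\mathbb C^n/E(p_0,0)$. This is a contradiction. ∎

**Remark 1 (Memoryless Gains).** Replace the Riccati gain in [1] by any smooth function of the current estimate and measurements. The true body-frame state still solves the observer equation, so Lemma 1 applies. On some periodic admissible motion, the zero error is therefore not even locally exponentially stable.

### B. The Lower Bound

We show that an observer of order at most $d$ must contain a map $T$ as in Lemma 1.

**Lemma 2.** *No convergent observer has order $n\le d$.*

**Proof.** Suppose that one exists. Fix a measurement value $y_*$ with $\omega=a^{\mathcal B}=0$. Choose a linear map $\pi$ into $\mathbb R^d$ that is a chart on an open piece of the manifold of compatible $x$. Put $H=\pi h(\cdot,y_*)$. By Sard's theorem, this piece contains a point $x_*$ for which $\pi x_*$ is a regular value of $H$. Let $Z=H^{-1}(\pi x_*)$.

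Realize $(x_*,y_*)$ by an attitude $R_*$ and a point $q_*=(p_*,v_*)$. Keep this attitude fixed and choose $D\ni p_*$. Every arc $c$ extends to an admissible motion. Its observer flow $\Phi_c$ is therefore an injective local diffeomorphism defined on all of $\mathbb R^n$.

*Step 1: an attracting fixed point.* Repeat an exciting loop $b$ at $q_*$. Every orbit of $\Phi_b$ is bounded, and its image under $H$ tends exponentially to $\pi x_*$. Hence $Z\ne\emptyset$, which forces $n=d$. The set $Z$ is closed and discrete, and $H$ is a local diffeomorphism at each of its points.

The limit set of each orbit is thus a finite subset of $Z$, permuted by $\Phi_b$. Under some power of $\Phi_b$, the orbit converges to a fixed point in $Z$. The convergence is exponential because $H$ is locally invertible.

There are countably many such powers and fixed points. By (F1), one of them has a derivative of spectral radius less than one. Replacing $b$ by a repetition, we obtain a fixed point $\xi_*\in Z$ of $\Phi_b$ with this property. Its basin is open.

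*Step 2: every loop fixes $\xi_*$.* Let $c$ be a loop at $q_*$ such that $\Phi_c\xi_*$ lies in the basin. Start at $\xi_*$ and run

$$c,\ b^{k_1},\ c,\ b^{k_2},\dots$$

Choose the $k_i$ successively so large that the states at the starts of the copies of $c$ tend to $\xi_*$. This motion is admissible, so the error tends to zero. Passing to the limit shows that the solution from $\xi_*$ gives $\hat x=x$ throughout $c$. In particular, $\Phi_c\xi_*\in Z$.

Since $Z$ is discrete, the condition $\Phi_c\xi_*=\xi_*$ is open along any continuous family of loops at $q_*$. It is also closed. Any two such loops are joined by a continuous family: loops of equal duration form a convex set, and the duration can be varied by resting at $p_*$. Thus every loop at $q_*$ fixes $\xi_*$ and is tracked exactly from $\xi_*$.

*Step 3: applying Lemma 1.* Define $T(q)=\Phi_c\xi_*$ for any arc $c$ from $q_*$ to $q$. This is independent of $c$, since the flow of a return arc is injective. The map $T$ is smooth. It is invariant along arcs and hence along all curves. Exact tracking gives $h(T(p,v),y)=x$, where $y$ has $a^{\mathcal B}=0$ and does not depend on $v$. Therefore $T_v$ is injective.

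Lemma 1 now gives an exciting loop $c$, at some point $q_0$, such that $D\Phi_c$ has spectral radius at least one at $\xi_0=T(q_0)$.

*Step 4: failure of exponential convergence.* Let $c'$ go from $q_0$ to $q_*$, repeat $b$ many times, and return. With enough repetitions, $D(\Phi_{c'}\circ\Phi_c)(\xi_0)$ has norm less than $1/2$. There are then an open ball $U$ of radius $r_0$ about $\xi_0$ and a number $\varepsilon>0$ such that:

- $\Phi_{c'}(\Phi_c(U))\subset U$;
- if $c'$ is started from $\xi\in\Phi_c(U)$, the error on arrival at $q_*$ is at least $\varepsilon|\xi-\xi_0|$.

The second property follows from local invertibility of the flows and of $H$.

We construct nested closed balls $U_i$ of initial states, together with longer and longer motions that send $U_i$ into $U$. Begin with any closed ball $U_0\subset U$ of positive radius and the empty motion.

At stage $i$, the image of $U_{i-1}$ has interior. By (F1), it contains the image $\xi$ of an interior point such that $\Phi_c^k\xi$ does not converge exponentially to $\xi_0$. Let $k_i\ge1$ be the first integer with

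$$|\Phi_c^{k_i}\xi-\xi_0|>r_0e^{-k_i/i}.$$

Then $\Phi_c^{k_i-1}\xi\in U$. Both properties persist on a smaller closed ball $U_i\subset U_{i-1}$ of positive radius. Append $c^{k_i}$ and then $c'$ to the motion.

The resulting infinite motion is admissible. Start in $\bigcap_iU_i$, and let $\tau$ be the duration of $c$. At some time $t_i\ge(k_1+\dots+k_i)\tau$, the error exceeds $\varepsilon r_0e^{-t_i/(i\tau)}$. Since $t_i\to\infty$, this contradicts exponential convergence. ∎

### C. An Observer of Order $d+1$

Let $W=\Pi_m$ in the full problem and $W=I_3$ in the reduced problem. Put $u=Wg$ and $g_0=g-u$, and choose the unit of length so that $|u|=1$. The observer variables are

$$w\in\mathbb R^3,\qquad z\in\operatorname{im}W,\qquad L\in\mathbb R.$$

Write $\zeta=(w,z)$.

We give the equations in the inertial frame. The stored state is $(R^\top w,\,R^\top(z+Lm))\in\mathbb R^6$ in the full problem, and $(R^\top w,R^\top z,L)\in\mathbb R^7$ in the reduced problem. All formulas below commute with rotations, and $g_0$ is either zero or a known multiple of $m$. The body-frame equations are therefore the same, with the term $-[\omega]_\times(\cdot)$ added for each stored vector. They use only $y$.

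The observer works at levels $j=1,2,\dots$, with gain $\ell=\ell_j\in(0,1/j]$. The symbol $C_j$ denotes a number depending only on $j$ and the known vectors $g,m$. It does not depend on the gains, the motion or the initial state. It may change from line to line, but only finitely many such sequences occur. Every smallness condition below follows from one of the form $C_j\ell_j\le1/j$. We fix $\ell_j$ to satisfy all of them.

**Tracking.** For $z\ne0$, set

$$\begin{gathered}
\nu=z/|z|,\qquad \hat r=|z|e^{-\eta^\top w},\qquad \hat p=\hat r\eta,\qquad \hat v=w+2\ell\hat p,\\
\hat g=g_0+\sigma\nu+\ell^2W\hat p,\qquad \rho=(\eta+\Pi_\eta w)^\top\hat v/\hat r.
\end{gathered} \tag{9}$$

Here $\sigma=(1-\ell^4|\Pi_\nu W\hat p|^2)^{1/2}-\ell^2\nu^\top\hat p$, so that $|W\hat g|=1$. The direction of $z$ stores the gravity estimate, and its length stores the range. The tracking field is

$$\dot w=a+\hat g-2\ell\hat v,\qquad
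\dot z=(\rho+\eta^\top\dot w)z-\frac{\ell^2|z|}{\sigma}\,\Pi_\nu W\hat v. \tag{10}$$

For $i=0,1,2,3$, let

$$K_j^i=\{\zeta:\ |w|\le j+i,\ \big|\log|z|\big|\le j+i\}.$$

On $K_j^3$, these formulas are smooth, $\sigma\ge1/2$, and

$$\hat r,\ 1/\hat r,\ |\hat v|,\ |\rho|\le C_j,\qquad |\dot\nu|,\ |W\hat g-\nu|\le C_j\ell^2. \tag{11}$$

**Alignment.** The alignment field ignores the bearing:

$$\dot w=a+g_0+z/j-2\ell w,\qquad \dot z=-j\ell^2Ww. \tag{12}$$

**Choice of field.** The scalar $L$ selects the field and also tests for excitation. Put $\mathcal T_j=[6j+2,6j+5]$ and $\mathcal A_j=[6j,6j+1]$, except that $\mathcal A_1=(-\infty,7]$. Choose smooth rotation-invariant functions with values in $[0,1]$:

- $\chi_j(\zeta)$ equals one on $K_j^2$ and is supported in the interior of $K_j^3$;
- $\beta_j(\zeta,L)$ vanishes on $K_j^0\times[6j+3,6j+4]$ and equals one outside $K_j^1\times\mathcal T_j$.

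For $L\in\mathcal A_j$, use (12) and $\dot L=\ell_j^2$. For $L\in\mathcal T_j$, use $\chi_j$ times the field (10), together with

$$\dot L=\frac1j\Big(\frac1j-\chi_j\rho\Big)+\frac{1+|a|^2}{\ell_j}\,\beta_j. \tag{13}$$

Where $\beta_j=1$, this gives $\dot L\ge(1+|a|^2)/(2\ell_j)$.

In each gap between these intervals, use a convex combination of the two neighboring fields. The weights depend smoothly on $L$ and are flat at the ends. On the closed gap, $\dot L$ then has a positive lower bound. Add to $\dot L$ a large multiple of a smooth function of $L$ that is positive in the open gap and zero elsewhere. By dominated convergence, we can arrange that each gap adjacent to $\mathcal A_j$ is crossed in time at most $\ell_j^2$.

**Output.** The reduced output is the body-frame version of $(\hat p,\hat v,\hat g)$. The full output is $(\hat R\hat p^{\mathcal B},\hat R\hat v^{\mathcal B},\hat R)$, where $\hat u=W\hat g$ and

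$$\hat R=[\,m\ \ u\ \ m\times u\,]\,[\,m^{\mathcal B}\ \ \hat u^{\mathcal B}\ \ m^{\mathcal B}\times\hat u^{\mathcal B}\,]^\top.$$

Multiply the level-$j$ output by $\chi_j$ and by the weight of its tracking field, and sum over $j$. This defines a smooth observer of the form (3).

The variable $L$ never returns to an interval it has left. Crossing $\mathcal A_j$, $j\ge2$, takes time $\ell_j^{-2}\ge1$. Also,

$$|\dot\zeta|\le C_j(1+|a|+|\zeta|)\qquad\text{for }L\le6j+5. \tag{14}$$

Solutions therefore exist for all time. Either $L$ eventually stays in one $\mathcal T_j$, or it passes through all sufficiently high levels.

### D. Convergence Analysis

For an orthogonal projector $S$, define

$$\Lambda_S(X_1,X_2)=(X_2-2X_1,\,-SX_1)\qquad\text{on }\mathbb R^3\times\operatorname{im}S.$$

Its eigenvalues lie in $\{-1,-2\}$. It thus has an inner product with $\langle X,\Lambda_SX\rangle\le-\frac34\|X\|^2$, whose norm is equivalent to $|\cdot|$ with absolute constants.

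Let $\tilde p=\hat p-p$, and define $\tilde v,\tilde g$ likewise. Put

$$\theta=\frac r{\hat r}-1,\qquad \epsilon=\Pi_\nu(\ell^2Wp-u),\qquad X=\big(\tilde v-2\ell\tilde p,\ \Pi_u\epsilon/\ell\big).$$

We measure $X$ in the norm associated with $S=\Pi_uW$.

**Lemma 3.** *While $L\in\mathcal T_j$ and $\zeta\in K_j^2$,*

$$\frac d{dt}\log\hat r=\rho-w^\top\dot\eta,\qquad
\dot\theta=-\rho\theta-\frac{(\eta+\Pi_\eta w)^\top\tilde v}{\hat r}. \tag{15}$$

*There are absolute constants $\kappa,C_0>0$ such that, if also $|\nu-u|\le\kappa$, then*

$$|\tilde g|\le C_0(\ell\|X\|+\ell^2|\tilde p|),\qquad
\frac{d^+}{dt}\|X\|\le-\frac\ell2\|X\|+C_0\ell^2|\tilde p|. \tag{16}$$

**Proof.** Equation (10) gives $\frac d{dt}\log|z|=\rho+\eta^\top\dot w$, which proves the first identity. Since $\dot r=\eta^\top v$ and $r\dot\eta=\Pi_\eta v$,

$$\dot\theta=(\eta+\Pi_\eta w)^\top v/\hat r-(1+\theta)\rho.$$

The definition of $\rho$ gives the second identity.

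Next, $\sigma\dot\nu=-\ell^2\Pi_\nu W\hat v$ and $u-\ell^2Wp=\sigma\nu+\ell^2W\tilde p-\tilde g$. Also, $X_1=w-v+2\ell p$. It follows that

$$\begin{gathered}
\dot X_1=\tilde g-2\ell\tilde v,\qquad \Pi_\nu\tilde g=\epsilon+\ell^2\Pi_\nu W\tilde p,\\
\dot\epsilon=-\ell^2\Pi_\nu W\tilde v+(\dot\nu\nu^\top+\nu\dot\nu^\top)(\ell^2W\tilde p-\tilde g).
\end{gathered}$$

Suppose that $|\nu-u|\le\kappa\le1/4$. By (11), $|\tilde g|\le2\kappa$ and $|\dot\nu|\le\kappa\ell$. Since $\epsilon\perp\nu$, we have $|u^\top\epsilon|\le\kappa|\epsilon|$. Since $|u+\tilde g|=1$, we have $u^\top\tilde g=-|\tilde g|^2/2$, and hence $|\nu^\top\tilde g|\le2\kappa|\tilde g|$. Substitution gives

$$|\tilde g-\ell X_2|+|\dot X-\ell\Lambda_{\Pi_uW}X|\le C_0(\kappa\ell|X|+\ell^2|\tilde p|),$$

with $C_0$ independent of $\kappa$. Choosing $\kappa$ small and enlarging $C_0$ proves (16). ∎

The coefficients of the equation for $\theta$ do not involve the true range. This lets (13) test the actual contraction rate of the range error.

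**Lemma 4.** *If $L$ eventually stays in $\mathcal T_j$ on an admissible motion, then the observer state is bounded and the error is $O(e^{-\ell_jt/4})$.*

**Proof.** Consider times after $L$ has entered $\mathcal T_j$.

*Step 1: consequences of the test.* We have $|\dot\zeta|\le C_j(1+|a|^2)$. If $\zeta$ were ever outside $K_j^2$, it would remain outside $K_j^1$ until $\int(1+|a|^2)\,dt$ had increased by $1/C_j$. During that time, $L$ would increase by at least $1/(2C_j\ell)>3$. This is impossible, so $\zeta$ stays in $K_j^2$ and the state is bounded.

Integrating (13) gives $\int_s^t\rho\ge(t-s)/j-3j$. Since $|\tilde p|=\hat r|\theta|$, equations (11) and (15) imply

$$|\tilde p(t)|\le C_je^{-(t-s)/j}|\tilde p(s)|+C_j\int_s^te^{-(t-\tau)/j}|\tilde v(\tau)|\,d\tau. \tag{17}$$

*Step 2: the gravity error becomes small.* Let $\bar v=\limsup_{t\to\infty}|v(t)|$, which is finite. By (17), $\limsup r\le\Gamma(1+\bar v)$ for some $\Gamma$ of the form $C_j$. Moreover,

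$$\frac d{dt}(v-w)=2\ell\hat v-\tilde g, \tag{18}$$

and $|\tilde g|\le2$. Hence $|v(t+s)-v(t)|\le C_j(1+s)$ for $s\geq 0$. Integrate $\dot p=v$ over a window of length $2\Gamma+1$ and take upper limits:

$$(2\Gamma+1)\bar v\le2\Gamma(1+\bar v)+C_j.$$

Thus $\bar v\le C_j$.

For large $t$, (18) now gives $\big|\int_t^{t+1/\ell}\tilde g\big|\le C_j$. By (11), $\tilde g$ differs from $\nu(t)-u$ by at most $C_j\ell$ on this window. Therefore $|\nu-u|\le C_j\ell\le\kappa$ from some time $t_1$ onward.

*Step 3: a small-gain estimate.* Let $\mathcal P$ and $\mathcal X$ be the suprema of $e^{\ell s/4}|\tilde p(s)|$ and $e^{\ell s/4}\|X(s)\|$ over $[t_1,t]$. Since $\tilde v=X_1+2\ell\tilde p$, equations (16) and (17) give

$$\mathcal X\le C+4C_0\ell\mathcal P,\qquad \mathcal P\le C+C_j(\mathcal X+\ell\mathcal P),$$

where $C$ is independent of $t$. After substitution, the coefficient of $\mathcal P$ on the right is at most $C_j\ell\le1/2$. Both suprema are therefore bounded in $t$. With (16), this gives the stated decay of $\tilde p,\tilde v,\tilde g$, and hence of either output error. ∎

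**Lemma 5.** *On every admissible motion and from every initial state, $L$ eventually stays in some $\mathcal T_j$.*

**Proof.** Suppose instead that $L$ passes through all high levels. Let $B\ge1$ bound $r,1/r,|v|,|a|$, and take $j\ge B$ large. Factors of $B$ can then be absorbed in $C_j$. Below, $O(\cdot)$ and $o(1)$ refer to $j\to\infty$ for this fixed motion and initial state, uniformly in time.

*Step 1: alignment succeeds.* Let $\zeta_j$ be the value of $\zeta$ on entering $\mathcal A_j$. Along (12), the vector

$$Y=\big(w-v+2\ell p,\ (z/j-u+\ell^2Wp)/\ell\big)$$

satisfies $\dot Y=\ell\Lambda_WY+\ell^2(4p-Wp,\,2Wp)$. After time $\ell^{-2}$,

$$|Y|\le C_j\ell^{-1}e^{-3/(4\ell)}(1+|\zeta_j|)+C_j\ell\le C_j\ell(1+|\zeta_j|). \tag{19}$$

By (14), crossing a gap at most doubles $1+|\zeta|$. Tracking cannot increase $|\zeta|$ beyond the larger of its entry value and $C_j$. Hence

$$|\zeta_{j+1}|\le C_j(1+\ell_j|\zeta_j|)\le C_j+|\zeta_j|.$$

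Summing, and using that any fixed constant is eventually less than $j$, gives $|\zeta_j|\le C_j$ for large $j$.

Thus $|Y|\le C_j\ell$ in (19). The next gap changes $\zeta,p,v$ by at most $C_j\ell^2$. At the time $t_j$ of entry into $\mathcal T_j$, we therefore have

$$|w-v|\le C_j\ell,\qquad |z/j-u|\le C_j\ell^2,\qquad \|X\|\le C_j\ell.$$

For large $j$, it follows that $\zeta(t_j)$ is interior to $K_j^0$ and $r(t_j)\le\hat r(t_j)=O(j)$.

*Step 2: tracking never ends.* Take the maximal time interval starting at $t_j$ on which

$$L\in\mathcal T_j,\qquad \zeta\in K_j^0,\qquad |\nu-u|\le\kappa.$$

We show that none of these conditions can fail. On this interval $|\tilde p|\le C_j$, so (16) and (11) give

$$\|X\|,\ |\tilde v|\le C_j\ell,\qquad |\nu-u|\le C_j\ell^2<\kappa.$$

Put $\gamma=r|\dot\eta|^2$. Applying (2) to the vector $\eta(t)$ gives

$$\mu\delta\le\int_t^{t+\delta}|\eta(s)-\eta(t)|^2ds\le\delta^2\int_t^{t+\delta}|\dot\eta|^2ds.$$

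Consequently,

$$\int_s^t\gamma\ge\frac{\mu}{B\delta^2}(t-s-\delta). \tag{20}$$

Since $\Pi_\eta w=r\dot\eta+\Pi_\eta\tilde v$, the first identity in (15) yields

$$\frac d{dt}(\hat r-r)=-\gamma(\hat r-r)+o(1),\qquad
\rho=\frac d{dt}\log\hat r+\gamma+o(1). \tag{21}$$

The first equation, with $\gamma\ge0$ and (20), gives $1/(2B)\le\hat r\le O(j)$. Also, $|w|\le B+o(1)$. Thus $\big|\log|z|\big|\le\log j+O(1)<j$, and $\zeta$ stays interior to $K_j^0$.

The second equation and (20) give, on every subinterval,

$$\int_s^t\Big(\frac1j-\rho\Big)\le\log j+O(1)<j.$$

While $L\in[6j+3,6j+4]$, we have $\beta_j=0$. By (13), $L$ can increase there by less than one, so it never reaches $6j+4$. The maximal interval is therefore $[t_j,\infty)$, a contradiction. ∎

**Proof of Theorem 1.** Lemma 2 excludes all orders up to $d$. By Lemmas 4 and 5, the observer of Section IV-C is convergent, and its order is $d+1$. ∎

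**Remark 2 (Strength of the Guarantee).** A change of level discards the current estimate, even if that estimate is correct. Only finitely many changes occur, but they may occur late. The construction therefore does not provide the uniform stability of [1]. The lower bound does apply to convergent observers with that stronger property.

## V. Illustrative Example

We report no simulations, but the obstruction can be computed directly for constant gains. In the inertial frame, consider the error equations

$$\dot{\tilde p}=\tilde v-k_1\Pi_\eta\tilde p,\qquad
\dot{\tilde v}=\tilde g-k_2\Pi_\eta\tilde p,\qquad
\dot{\tilde g}=-k_3\Pi_\eta\tilde p,$$

where $k_i>0$ and $k_1k_2>k_3$.

Let the vehicle hover at bearing $\eta_0$ for time $t$, and then make a fixed exciting excursion from rest back to rest, rescaled to a short duration $\tau$. During the hover, the transverse errors decay. A radial gravity error produces a radial position error $t^2/2$ times as large. The transition matrix $M$ of one cycle thus satisfies

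$$\lim_{t\to\infty}\frac{\operatorname{tr}M}{t^2}=-\frac{k_3}{2}\int_0^\tau|\eta(s)\times\eta_0|^2ds+O(\tau^2).$$

The integral is a positive multiple of $\tau$. For small fixed $\tau$, the spectral radius of $M$ therefore grows like $t^2$. Repeating a sufficiently long cycle gives an admissible motion on which this observer diverges.

## VI. Conclusion

For smooth observers with bounded state, exponential convergence from every initial condition on all admissible motions requires exactly six states with the vector measurement and seven without it. In both problems, the minimum exceeds the number of unmeasured coordinates by one. The least order under the additional requirement of uniform stability, or of a prescribed tolerance to noise, remains open.

## References

[1] S. Benahmed and S. Berkane, "State estimation using single body-frame bearing measurements," arXiv:2403.12633, 2024.

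[2] T. Hamel and C. Samson, "Riccati observers for position and velocity bias estimation from either direction or range measurements," arXiv:1606.07735, 2016.

[3] M. Wang and A. Tayebi, "Pose, velocity and landmark position estimation using IMU and bearing measurements," arXiv:2407.18099, 2024.

[4] F. Le Bras, T. Hamel, R. Mahony and C. Samson, "Observer design for position and velocity bias estimation from a single direction output," arXiv:1503.07680, 2015.

[5] B. Yi, C. Jin and I. R. Manchester, "Globally convergent visual-feature range estimation with biased inertial measurements," arXiv:2112.12325, 2021.

[6] A. Abi, M. Boughellaba, M. Wang and A. Tayebi, "Reduced order observers for monocular visual inertial odometry," arXiv:2609.26612, 2026.

[7] T. Bouazza, S. Berkane and T. Hamel, "A geometric observer for visual-inertial odometry using optical-flow constraints," arXiv:2611.20098, 2026.

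[8] Y. Chitour and M. Sigalotti, "On the stabilization of persistently excited linear systems," arXiv:0810.2122, 2008.

[9] D. G. Luenberger, "Observing the state of a linear system," *IEEE Trans. Military Electronics*, vol. 8, 1964.

[10] D. Karagiannis and A. Astolfi, "A new solution to the problem of range identification in perspective vision systems," *IEEE Trans. Automatic Control*, vol. 50, 2005.

[11] D. Sui and M. Deghat, "A bearing-rate-free implementation of a scalar estimator for bearing-only target localization and circumnavigation," arXiv:2611.11948, 2026.

[12] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Systems & Control Letters*, vol. 6, 1985.

[13] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Automatic Control*, vol. 31, 1986.

[14] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

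[15] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

[16] H. Radjavi and P. Rosenthal, *Simultaneous Triangularization*. Springer, 2000.
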